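\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every Stable Sampling Operator Makes\\
Nonconvex Compressive Sensing MRI NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing MRI (CS-MRI) is often posed as least squares with a nonconvex $\ell_p$ penalty. Deep optimization methods attack this model with trained networks and check each proposal against an optimality condition. Their guarantees stop at critical points. Classical NP-hardness results do not explain this limit, because they construct their own matrices, whereas a scanner has one fixed and well-designed operator for which a network can be trained in advance. We prove that neither design nor training removes the difficulty. The model is NP-hard, under randomized reductions, for \emph{every} undersampling operator that is well conditioned on sparse vectors up to nearly optimal sparsity. No randomness, incoherence or small isometry constant is assumed. The result covers variable-density and Cartesian Fourier masks with wavelets, all $0\le p<1$, and other common penalties. Under standard complexity assumptions, no polynomial-size network minimizes the model, and no sound polynomial-size check accepts even one reconstruction for each data vector. The proof shows that any graph of small polynomial size appears in the Gram matrix of such an operator once suitable columns have been projected out.
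\end{abstract}

\section{Introduction}
CS-MRI shortens a scan by measuring only part of k-space \cite{lustig}. Write the image as $\mathbf{A}\al$, where $\mathbf{A}$ is an orthonormal wavelet basis and $\al\in\mathbb{R}^N$ is a sparse code. The data are
\begin{equation}
\yy=\B\al+\mathbf{n},\qquad \B=\mathbf{PFA},
\end{equation}
where $\mathbf{F}$ is the unitary Fourier transform, $\mathbf{P}$ is the mask and $\mathbf{n}$ is noise. The nonconvex reconstruction model is
\begin{equation}\label{eq:model}
\min_{\al\in\mathbb{R}^N}\ \Phi_{\yy}(\al)=\tfrac12\|\B\al-\yy\|^2+\varphi(\al),
\qquad \varphi(\al)=\sum_i\varphi(|\alpha_i|).
\end{equation}
The main example is $\varphi(t)=\lambda t^p$ with $0\le p<1$, where $0^0=0$.

Liu, Zhang, Cheng, Fan and Luo \cite{liu} set out to solve this model efficiently and with a guarantee.\footnote{They write the penalty as $\lambda\|\al\|_p$. We use the customary separable form $\lambda\|\al\|_p^p$.} They insert a network into a proximal iteration and reject proposals that fail a first-order check. Their theorem asserts convergence to a critical point. This is far from minimization: for the $\ell_p$ penalty, the zero image is a local minimizer for every $\yy$. Could a better network, a stronger check or a well-chosen mask guarantee the minimum? We answer this question for the following class of operators.

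\begin{definition}\label{def}
Let $0<\gamma\le1/2$. A real or complex matrix $\B$ is \emph{$(\gamma,M,k)$-stable} if
\begin{itemize}
\item[(S1)] $\gamma\|\xx\|^2\le\|\B\xx\|^2\le\|\xx\|^2$ for every real $\xx$ with at most $k$ nonzero entries;
\item[(S2)] some set $I$ of $M$ columns spans a real subspace of dimension at most $(1-\gamma)M$.
\end{itemize}
\end{definition}

Necessarily $k<M$, and we consider the nearly optimal range $k\ge M^{1-\varepsilon}$. For $\B=\mathbf{PFA}$ the upper bound in (S1) is automatic. Condition (S2) holds with $M=N$ once the mask and its reflection through the origin together miss a fraction $\gamma$ of k-space. The lower bound in (S1) is \emph{necessary} for stable imaging. Indeed, suppose some decoder recovers every $k$-sparse code with error at most $\Lambda\|\mathbf{n}\|$. The zero data can come from the code $0$ without noise, or from the code $\xx$ with noise $-\B\xx$. Hence $\|\xx\|\le\Lambda\|\B\xx\|$.

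\subsection{Related Works}
Nonconvex penalties were brought to Fourier imaging because they empirically need fewer samples than $\ell_1$ \cite{chartrand,trzasko}. Learned solvers either unroll an iteration \cite{admm} or safeguard one \cite{liu}. Under restricted strong convexity, stationary points of mildly nonconvex models are statistically accurate \cite{loh}. Training data can also help on specially structured families of instances \cite{welper}.

Sparse approximation is NP-hard \cite{natarajan}, as is constrained $\ell_p$ minimization \cite{ge}. The closest result to ours is that of Chen, Ge, Wang and Ye \cite{chen14}, who proved strong NP-hardness of Eq.~\eqref{eq:model} for $0\le p<1$. Later work treats general concave penalties \cite{chen17}, large approximation factors \cite{foster} and dictionaries of small coherence \cite{civril}. In these reductions the hard instance is written into the matrix. They allow the problem to be easy for any given operator.

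Hardness for a fixed matrix with unlimited preprocessing is known for codes \cite{bruck}, lattices \cite{micciancio} and sparse regression \cite{zwj}. These results exhibit specially built matrices, and the design in \cite{zwj} is ill conditioned. Here the matrix is given and well conditioned on sparse vectors, and only $\yy$ may be chosen.

Our proof uses several standard tools: greedy projection \cite{pati}, an energy argument over widely separated scales as in the strong regularity lemma \cite{afks}, the trace inequality behind the Welch bound \cite{welch}, dependent random choice \cite{fox}, and the block decomposition of \cite{crt}.

\subsection{Contributions}
\begin{itemize}
\item We prove a structural theorem about all stable operators. After suitable columns are projected out, the inner products among a few of the remaining columns reproduce any prescribed graph on $M^{\varepsilon}$ vertices.
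\item We deduce that Eq.~\eqref{eq:model} is NP-hard for each such operator. This excludes trained networks that approximate the minimum or locate a minimizer, as well as checks that certify global optimality.
\item We verify stability for variable-density and Cartesian masks. For small $\lambda$, the hard data lie next to the data of any prescribed sparse image.
\end{itemize}

\section{Our Reduction for CS-MRI}
The reduction rests on one observation. The penalty is almost flat at large amplitudes, so a very large coefficient acts as an unpenalized variable. Minimizing over such variables projects their columns out of the problem. Thus the data can alter the geometry of a fixed operator.

We regard the columns $\bb_t$ of $\B$ as vectors in a real Euclidean space. Let $\B_S$ be the submatrix indexed by $S$, and let $\Pi_S$ project onto the \emph{orthogonal complement} of its columns. Suppose that $\B$ is $(\gamma,M,k)$-stable with $k\ge M^{1-\varepsilon}$, and put
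\[
L=\lceil M^{\varepsilon}\rceil,\qquad \theta=\gamma^3/4,\qquad \ell_*=\lceil1/\theta\rceil,\qquad
Q_\ell=L^{2\cdot60^{\ell_*-\ell}}\quad(0\le\ell\le\ell_*).
\]
We fix $0<\varepsilon\le60^{-\ell_*-1}/10$, so that $Q_0^{60}\le M^{1/4}$ for large $M$. The inputs are a graph $\G$ with $1\le n\le L$ vertices and a reference code $\cc^0$ with at most $M/L^2$ nonzero entries. One may take $\cc^0=0$.

\medskip\noindent\textbf{Screening Module:}
This module removes strong correlations. It maintains a common set $C$, initially the support of $\cc^0$, and sets $J_i$ for $i\in I$, initially $\{i\}$. For $i\in I':=I\setminus C$, the current residual and its profile are
\[
\rr_i=\Pi_{(C\cup J_i)\setminus\{i\}}\bb_i,\qquad u_i(t)=\ip{\bb_t}{\rr_i}\quad(1\le t\le N).
\]
In stage $\ell=0,1,\dots$, apply the following rules until neither is applicable.
\begin{itemize}
\item[(R1)] If $i\in I'$, $t\ne i$ and $|u_i(t)|>M^{-1/4}$, add $t$ to $J_i$.
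\item[(R2)] If $t\notin C$ lies in more than $L^2M/Q_\ell^{60}$ of the sets $J_i$, add $t$ to $C$.
\end{itemize}
Then let $W_i=\{t\in I\setminus\{i\}:u_i(t)^2>Q_\ell/M\}$, and test whether
\begin{equation}\label{eq:stop}
\sum_{i\in I'}\sum_{t\in W_i}u_i(t)^2\le\theta M.
\end{equation}
If the test fails, add each $W_i$ to $J_i$ and start the next stage. Otherwise stop, and set $Q=Q_\ell$ and $S_i=J_i\setminus C$. Define $v_i(t)=\sqrt M\,u_i(t)$ for $t\in I\setminus(W_i\cup\{i\})$, and $v_i(t)=0$ elsewhere. We will often use
\[
v_i(t)^2\le Q,\qquad n^2\le L^2\le Q.
\]

\medskip\noindent\textbf{Selection Module:}
This module picks columns whose profiles overlap. Put
\[
d(t)=\frac1M\sum_{i\in I'}v_i(t)^2,\qquad
\omega_{ij}=\frac1M\sum_{t\in I}v_i(t)^2v_j(t)^2 .
\]
Draw $t_0\in I$ with probability proportional to $d(t_0)^2$. Given $t_0$, assign independently to each vertex of $\G$ an index $i\in I'$, drawn with probability proportional to $v_i(t_0)^2$. We use the same letter for a vertex and its index. Let $K$ be the set of these indices, and let
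\[
T_0=\Big(C\cup\bigcup_{i\in K}S_i\Big)\setminus K,\qquad
\bb_t'=\Pi_{T_0}\bb_t,\qquad I''=I\setminus(T_0\cup K).
\]

\medskip\noindent\textbf{Coupling Module:}
This module creates the edges. Put $\tau=Q^{-20}$ and $\rho=Q^{-16}$. Form $T_1$ by including each $t\in I''$ independently with probability
\begin{equation}\label{eq:prob}
\|\bb_t'\|^2(\rho-w_t),\qquad
w_t=\tau\sum_{\{i,j\}\text{ edge}}\frac{v_i(t)v_j(t)}{\omega_{ij}}.
\end{equation}
Set $T=T_0\cup T_1$ and $\tilde\bb_t=\Pi_T\bb_t$.

\medskip\noindent\textbf{Data Module:}
This module places each coefficient in $K$ at the threshold between zero and a nonzero value. Let $g(t)=\varphi(t)/t$, and suppose $\varphi(t)=O(t^q)$ at infinity with $q<1$. For $i\in K$, put $h_i=\|\tilde\bb_i\|^2$. Define $\zeta_i,\vartheta_i,\zeta$ and $\kappa$ by
\[
g'(\zeta_i)=-h_i/2,\qquad \vartheta_i=h_i\zeta_i/2+g(\zeta_i),\qquad
g'(\zeta)=-1/2,\qquad \kappa=\tau\zeta^2/2 .
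\]
With $R=M^{2/(1-q)}$, let $\cc$ be the vector supported on $K\cup T$ that satisfies
\begin{equation}\label{eq:code}
\sum_{j\in K}\ip{\tilde\bb_i}{\tilde\bb_j}c_j=\vartheta_i+\frac{\kappa}{\zeta_i}\quad(i\in K),
\qquad c_t=c^0_t+R\operatorname{sign}(c_t^0)\quad(t\in T),
\end{equation}
where $\operatorname{sign}(0)=1$. Alg.~\ref{alg} collects the modules. It aborts if a step is undefined.

\begin{algorithm}[ht]
\caption{Encoding a graph in k-space data}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The operator $\B$, the set $I$, a reference code $\cc^0$ and a graph $\G$.
\STATE Run the screening stages until Eq.~\eqref{eq:stop} holds.
\STATE Draw $K$ and form $T_0$.
\STATE Draw $T_1$ according to Eq.~\eqref{eq:prob}.
\STATE Compute $\cc$ from Eq.~\eqref{eq:code} and return $\yy=\B\cc$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Investigations}
We use two properties of the penalty.
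\begin{itemize}
\item[(P1)] $\varphi(0)=0$, $\varphi$ is nondecreasing and concave on $[0,\infty)$, and $\varphi(t)=O(t^q)$ at infinity for some $q\in[0,1)$.
\item[(P2)] $g(t)=\varphi(t)/t$ has a continuous positive second derivative on $(0,\infty)$, and $g'(0+)\in[-\infty,-1/2)$.
\end{itemize}
We also assume that $\varphi$ and $g'$ can be evaluated in polynomial time. All of this holds for $\lambda t^p$ with rational $\lambda>0$ and $p\in[0,1)$. For the penalties $\lambda\log(1+t/a)$, $\lambda(1-e^{-t/a})$ and $\lambda t/(t+a)$, we have $g''(t)=\int_0^1x^2\varphi'''(xt)\,dx>0$ and $g'(0+)=\varphi''(0+)/2$. For them, (P2) says exactly that $t^2/2+\varphi(t)$ is not convex.

Below, $\gamma,\varepsilon,\varphi$ are fixed and $M\to\infty$. All estimates are uniform in $\B$, $\G$ and $\cc^0$. The proofs are in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:screen}
The screening module stops at a stage $\ell\le\ell_*$, with $|C|=O(M/L^2)$ and $|S_i|\le2M/Q^{60}$. For $i\in I'$ we have $\gamma\le\|\rr_i\|^2\le1$, and $|u_i(t)|\le M^{-1/4}$ for $t\ne i$. Moreover, for every vector $\xx$,
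\begin{equation}\label{eq:spread}
\sum_{i\in I'}\|\B_{S_i}^{\top}\xx\|^2\le\frac{M}{Q^{59}}\|\xx\|^2,\qquad
\sum_{i\in I'}\ip{\xx}{\rr_i}^2\le\frac{M}{\gamma Q^{59}}\|\xx\|^2,
\end{equation}
and
\begin{equation}\label{eq:flat}
\sum_{t\in I}d(t)\ge\theta M .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:embed}
Let $(E_{ij})$ be the adjacency matrix of $\G$. With probability $1-o(1)$, the vertices receive distinct indices, $|T|=O(M/L^2)$, and
\begin{align}
\sum_{i,j\in K,\ i\ne j}\big|\ip{\tilde\bb_i}{\tilde\bb_j}-\tau E_{ij}\big|&\le\tau/Q,\label{eq:graph}\\
|\ip{\tilde\bb_i}{\tilde\bb_t}|&\le Q^{-6}\qquad(i\in K,\ t\notin K).\label{eq:isolated}
\end{align}
\end{proposition}

\begin{remark}
Both parts of Definition~\ref{def} are at work. Undersampling forces the columns to be correlated. Conditioning lets us remove the strong correlations without destroying the columns. What remains, by Eq.~\eqref{eq:flat}, is a constant amount of thinly spread aliasing, and the coupling module turns this aliasing into edges.
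\end{remark}

Let $\iota(\G)$ be the size of a largest independent set of $\G$.

\begin{theorem}\label{thm:main}
Let $\B$ be any $(\gamma,M,k)$-stable matrix with $k\ge M^{1-\varepsilon}$. Alg.~\ref{alg} runs in polynomial time. With probability $1-o(1)$, the following assertions hold for its output $\yy=\B\cc$.
\begin{itemize}
\item The code $\cc$ has $o(k)$ nonzero entries, $\|\cc-\cc^0\|\le R\sqrt M$, and $\kappa\ge M^{-D\varepsilon}$, where $D$ depends only on $\gamma$.
\item For an explicitly computable number $\Phi_0$,
\[
\min\Phi_{\yy}=\Phi_0-\kappa\big(\iota(\G)+o(1)\big).
\]
\item If $\Phi_{\yy}(\al)\le\min\Phi_{\yy}+\kappa/2$, there is a maximum independent set $U$ such that $\alpha_i\ge\zeta-o(1)$ on $U$ and $|\alpha_i|=o(1)$ on $K\setminus U$.
\end{itemize}
\end{theorem}

To draw complexity conclusions we need operators of all sizes. A \emph{stable family} is a sequence of $(\gamma,M,k)$-stable matrices with fixed $\gamma$, with $k\ge M^{1-o(1)}$, and with dimensions polynomial in $M$. The values of $M$ must increase, each being polynomially bounded in the previous one.

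A \emph{trained solver} is a Boolean circuit of size polynomial in $M$ that may depend arbitrarily on the operator. This includes any network of polynomial size and precision, trained for any length of time and used inside polynomially many iterations. A \emph{trained check} is such a circuit that accepts or rejects a triple consisting of $\yy$, a proposal $\al$ and an arbitrary certificate.

\begin{theorem}\label{thm:hard}
Fix a stable family, a number $\eta>0$, and for each operator a reference code $\cc^0$ of polynomial bit length with at most $M^{1-\eta}$ nonzero entries. There is $\eta'>0$ for which the following hold.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no trained solver always returns $\al$ with $\Phi_{\yy}(\al)\le\min\Phi_{\yy}+M^{-\eta}$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no trained solver always returns a point within Euclidean distance $M^{\eta'}$ of a global minimizer.
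\item[(c)] Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no trained check accepts some proposal and certificate for each $\yy$ while accepting only proposals with $\Phi_{\yy}(\al)\le\min\Phi_{\yy}+M^{-\eta}$.
\end{itemize}
These statements remain true if $\yy$ is restricted to the noiseless data, up to rounding, of $o(k)$-sparse codes within distance $R\sqrt M$ of $\cc^0$.
\end{theorem}

\begin{remark}
Under these complexity assumptions, the guarantee of \cite{liu} cannot be raised to efficient global minimization by changing the network or the check. Nor does it help to design or learn another stable mask.
\end{remark}

\begin{remark}
Neither condition in Definition~\ref{def} can be dropped. Full sampling satisfies (S1) and makes Eq.~\eqref{eq:model} separable. Keeping every second k-space line satisfies (S2). With periodic wavelets of fixed depth on a large dyadic grid, it splits the model into problems in two variables.
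\end{remark}

\begin{remark}
The theorems concern the model, and do not say that image recovery is hard. In fact $\ell_1$ minimization recovers our code $\cc$ exactly, since Eq.~\eqref{eq:block} below gives the null space property. The results are worst-case in $\yy$, the energy gap is a small part of the total energy, and our $\varepsilon$ is tiny. They give no running-time estimate at clinical image sizes.
\end{remark}

\section{Real-world Masks and Images}
Consider $\nu\times\nu$ images. Let $\mathbf{A}$ be a real orthonormal basis whose atoms are each supported in a cyclic square of fixed side $w$. This includes compactly supported wavelets of fixed depth, block cosine bases and pixels.

\medskip\noindent\textbf{Sampling Masks:}
A \emph{point mask} keeps each two-dimensional frequency $\xi$ independently with probability $\pi_\xi$. A \emph{Cartesian mask} keeps the whole line with phase-encoding frequency $\xi$ independently with probability $\pi_\xi$. The density may be of any shape and may have a fully sampled center.

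\begin{proposition}\label{prop:mask}
Fix $\pi_*>0$. Suppose that all $\pi_\xi\ge\pi_*$, and that the average of $(1-\pi_\xi)(1-\pi_{-\xi})$ is at least $\pi_*$. With probability $1-o(1)$, the operator $\mathbf{PFA}$ is $(\pi_*/4,M,k)$-stable with $k\ge M/\log^6M$. Here $M=\nu^2$ for point masks and $M=\Theta(\nu)$ for Cartesian masks.
\end{proposition}

We have not verified (S1) for radial masks.

\medskip\noindent\textbf{Hard Data Near a Given Image:}
In practice $\lambda$ is small. For $\varphi(t)=\lambda t^p$, put $\sigma=\lambda^{1/(2-p)}$. Multiplying $\al$ and $\yy$ by $\sigma$ turns the model with weight $1$ into the model with weight $\lambda$, and multiplies the energy by $\sigma^2$. Apply Theorem~\ref{thm:hard} with weight $1$ and reference code $\cc^0/\sigma$. After rescaling, the hard codes satisfy
\[
\|\cc-\cc^0\|\le\lambda^{1/(2-p)}M^{1/2+2/(1-p)},
\]
with energies now measured in units of $\sigma^2$ and distances in units of $\sigma$. The right side is at most $1/M$ when $\lambda$ is a sufficiently small inverse power of $M$. In this regime, hardness persists on a vanishing neighborhood of any one sparse image.

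\section{Conclusions}
An undersampling operator that permits stable recovery at nearly optimal sparsity also makes the nonconvex CS-MRI model NP-hard. This holds for each such operator and survives unlimited training. A guarantee for deep optimization must therefore settle for a coarser notion of optimality, restrict the data or the concavity of the penalty, or bound the image error directly.

\section{Supplemental Materials}\label{sec:proofs}
We first record three consequences of (S1).
\begin{itemize}
\item[(F1)] If $|S|\le k$, then $\gamma\|\xx-\Pi_S\xx\|^2\le\|\B_S^{\top}\xx\|^2\le\|\xx-\Pi_S\xx\|^2$. This restates the bounds on the singular values of $\B_S$.
\item[(F2)] $\|\B_I\|^2\le\lceil M/k\rceil\le L$, by splitting $I$ into sets of size at most $k$.
\item[(F3)] If $|S|<k$, the columns $\Pi_S\bb_t$ with $t\notin S$ satisfy (S1) with $k-|S|$ in place of $k$. Indeed, $\|\Pi_S\B\xx\|$ is the minimum of $\|\B(\xx+\xx')\|$ over $\xx'$ supported on $S$.
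\end{itemize}
Note also that $M/L^2\le k/L=o(k)$.

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
\emph{Termination and sizes.} Residual norms never increase and $I'$ only shrinks. So the potential $\sum_{i\in I'}\|\rr_i\|^2$, initially at most $M$, never increases. Adding to $J_i$ a set $W\not\ni i$ with $|W|\le k$ lowers $\|\rr_i\|^2$ by at least
\[
\|\rr_i-\Pi_W\rr_i\|^2\ge\sum_{t\in W}u_i(t)^2 .
\]
Hence (R1) is applied at most $\sqrt M$ times to each $i$. Any $k$ of the numbers $u_i(t)^2$ sum to at most $1$, so $|W_i|\le M/Q_\ell<k$. Each failure of Eq.~\eqref{eq:stop} therefore lowers the potential by more than $\theta M$, and the module stops by stage $\ell_*$.

Since $Q_{\ell-1}=Q_\ell^{60}$ and $Q_0^{60}\le M^{1/4}$, throughout stage $\ell$ we have
\[
|J_i|\le1+\sqrt M+\sum_{j<\ell}M/Q_j\le2M/Q_\ell^{60}.
\]
Counting incidences shows that (R2) is applied at most $2M/L^2$ times per stage. Thus $|C|=O(M/L^2)$ and $|C\cup J_i|\le k$. At the end, $|u_i(t)|\le M^{-1/4}$ for $t\ne i$ because (R1) is not applicable.

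Write $\rr_i=\B\mathbf{a}_i$, where $\mathbf{a}_i$ is supported on $C\cup S_i$ and has $i$-th entry $1$. By (S1),
\begin{equation}\label{eq:coef}
\gamma\le\gamma\|\mathbf{a}_i\|^2\le\|\rr_i\|^2\le1 .
\end{equation}

\emph{Proof of Eq.~\eqref{eq:spread}.} Let $m_t$ count the $i\in I'$ with $t\in S_i$. As (R2) is not applicable, $m_t\le\bar m:=L^2M/Q^{60}$. Also $\sum_tm_t\le2M^2/Q^{60}\le\bar mk$. Therefore $\sum_tm_t\ip{\bb_t}{\xx}^2$ is at most $\bar m$ times the sum of the $k$ largest values of $\ip{\bb_t}{\xx}^2$. By (F1), this is at most $\bar m\|\xx\|^2\le MQ^{-59}\|\xx\|^2$, which is the first inequality. Since $\rr_i=\Pi_C\rr_i$, Eq.~\eqref{eq:coef} gives
\[
\ip{\xx}{\rr_i}^2\le\gamma^{-1}\|\B_{S_i}^{\top}\Pi_C\xx\|^2,
\]
and the second inequality follows from the first.

\emph{Proof of Eq.~\eqref{eq:flat}.} Note that $u_i(i)=\|\rr_i\|^2\ge\gamma$. The matrix $V=(u_i(t)/u_i(i))_{t,i\in I'}$ has unit diagonal, and its rank is at most $(1-\gamma)M$ by (S2). For large $M$ we have $|I'|\ge(1-\gamma^2)M$. Hence
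\[
\|V\|_F^2\ge\frac{(\operatorname{tr}V)^2}{\operatorname{rank}V}\ge(1+\gamma)|I'| .
\]
It follows that $\sum_{i\in I'}\sum_{t\in I\setminus\{i\}}u_i(t)^2\ge\gamma^3|I'|\ge2\theta M$. Subtracting Eq.~\eqref{eq:stop} gives Eq.~\eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Put $\delta=Q^{-25}$, so that $M^{-1/4}\le\delta$.

\emph{Step 1: the selected profiles.} We claim that with probability $1-O(1/Q)$, for every pair $\{i,j\}$ of distinct vertices and every other such pair $\{i',j'\}$,
\begin{gather}
\omega_{ij}\ge Q^{-2},\qquad \|\B_{S_j}^{\top}\rr_i\|\le\delta,\label{eq:e1}\\
\Big|\sum_{t\in I}u_i(t)u_j(t)\Big|\le\delta,\qquad
\Big|\sum_{t\in I}v_{i'}(t)v_{j'}(t)u_i(t)u_j(t)\Big|\le\delta.\label{eq:e2}
\end{gather}
By Eq.~\eqref{eq:flat} and Cauchy--Schwarz, $\sum_td(t)^2\ge\theta\sum_td(t)\ge\theta^2M$. Two given vertices receive the indices $(i,j)$ with probability
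\[
\frac{\sum_tv_i(t)^2v_j(t)^2}{M^2\sum_td(t)^2}\le\frac{\omega_{ij}}{\theta^2M^2}.
\]
Thus $\omega_{ij}<Q^{-2}$ has probability $O(Q^{-2})$. There are at most $Q$ pairs.

For the other bounds, condition on $t_0$ and on the indices of all vertices except $j$. The index of $j$ takes each value with probability at most $Q/(Md(t_0))$. Moreover,
\[
\E\frac1{d(t_0)}=\frac{\sum_td(t)}{\sum_td(t)^2}\le\frac1\theta .
\]
Let $\xx$ be any vector determined by the other indices with $\|\xx\|^2\le Q^3$. By Eq.~\eqref{eq:spread}, both $\|\B_{S_j}^{\top}\xx\|^2$ and $\ip{\xx}{\rr_j}^2$ have expectation $O(Q^{-55})$. Each therefore exceeds $\delta^2$ with probability $O(Q^{-5})$.

Taking $\xx=\rr_i$ gives the second bound in Eq.~\eqref{eq:e1}. For Eq.~\eqref{eq:e2}, we may assume by symmetry that $j\notin\{i',j'\}$. Both sums have the form $\ip{\xx}{\rr_j}$, with $\xx=\sum_{t\in I}f(t)u_i(t)\bb_t$ and $f=1$ or $f=v_{i'}v_{j'}$. Two uses of (F2) give $\|\xx\|^2\le L^2Q^2\le Q^3$. A union bound over $O(n^4)=O(Q^2)$ events proves the claim. Fix such an outcome.

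\emph{Step 2: projecting out $T_0$.} Since $\ip{\bb_i}{\rr_i}\ge\gamma>\delta$, Eq.~\eqref{eq:e1} implies $i\notin S_j$ for distinct vertices $i,j$. As $j\in S_j$, the indices are distinct. It also follows that $(C\cup S_i)\setminus\{i\}\subseteq T_0$, so $\bb_i'=\Pi_{T_0}\rr_i$. We have $|T_0|=O(M/L^2)$, and (F1) with Eq.~\eqref{eq:e1} yields
\[
\|\bb_i'-\rr_i\|^2\le\gamma^{-1}\|\B_{T_0}^{\top}\rr_i\|^2\le n\delta^2/\gamma .
\]
Put $u_i'(t)=\ip{\bb_t'}{\bb_i'}=\ip{\bb_t}{\bb_i'}$. Then
\begin{equation}\label{eq:sup}
|u_i'(t)|=O(\sqrt L\,\delta)\qquad(i\in K,\ t\ne i).
\end{equation}
In $\ell_2(I)$, (F2) gives $\|u_i\|,\|u_i'\|\le\sqrt L$ and $\|u_i'-u_i\|=O(L\delta)$. Hence $\sum_{t\in I}|u_i'u_j'-u_iu_j|=O(L^{3/2}\delta)$. For $i\ne j$, the product $u_i'u_j'$ vanishes on $T_0$, and its absolute values sum to $O(L^{3/2}\delta)$ on $K$ by Eq.~\eqref{eq:sup}. Finally, $v_iu_i=v_i^2/\sqrt M$, so $\sum_{t\in I}v_iv_ju_iu_j=\omega_{ij}$. Together with Eq.~\eqref{eq:e2}, these facts give
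\begin{equation}\label{eq:biorth}
\sum_{t\in I''}u_i'u_j'=O(Q\delta),\qquad
\sum_{t\in I''}v_{i'}v_{j'}u_i'u_j'=\omega_{ij}\mathbf{1}_{\{i,j\}=\{i',j'\}}+O(Q^2\delta).
\end{equation}

\emph{Step 3: projecting out $T_1$.} There are at most $Q$ edges, so $|w_t|\le\tau\cdot Q\cdot Q\cdot Q^2=\rho$. By (F3), $\gamma\le\|\bb_t'\|^2\le1$ on $I''$. Thus the probabilities in Eq.~\eqref{eq:prob} lie in $[0,2\rho]$. By Markov's inequality, $|T_1|\le M/L^2$ with probability $1-o(1)$.

Write the Gram matrix of $(\bb_t')_{t\in T_1}$ as $\Delta+H$, where $\Delta$ is its diagonal. Let $\bar u_i$ be the restriction of $u_i'$ to $T_1$. When $|T_1|\le M/L^2$, (F3) gives $\|(\Delta+H)^{-1}\|\le1/\gamma$. The projection formula reads
\[
\ip{\tilde\bb_i}{\tilde\bb_j}=u_i'(j)-\bar u_i^{\top}(\Delta+H)^{-1}\bar u_j .
\]
Using $(\Delta+H)^{-1}=\Delta^{-1}-(\Delta+H)^{-1}H\Delta^{-1}$, we obtain for $i\ne j$
\begin{equation}\label{eq:three}
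\big|\ip{\tilde\bb_i}{\tilde\bb_j}-\tau E_{ij}\big|
\le|u_i'(j)|+\big|\bar u_i^{\top}\Delta^{-1}\bar u_j+\tau E_{ij}\big|
+\gamma^{-1}\|\bar u_i\|\,\|H\Delta^{-1}\bar u_j\| .
\end{equation}
We bound the unconditional expectation of each term on the right.

The first term is $O(\sqrt L\,\delta)$ by Eq.~\eqref{eq:sup}. In the second, $\bar u_i^{\top}\Delta^{-1}\bar u_j$ is a sum of independent variables. By Eq.~\eqref{eq:biorth}, its mean is
\[
\sum_{t\in I''}(\rho-w_t)u_i'(t)u_j'(t)=-\tau E_{ij}+O(\rho Q\delta+\tau Q^5\delta)=-\tau E_{ij}+O(\delta).
\]
Its variance is at most $2\rho\gamma^{-2}\sum_{t\in I''}u_i'(t)^2u_j'(t)^2=O(\rho L^2\delta^2)=O(\delta^2)$.

For the third term, first note that $\E\|\bar u_i\|^2\le2\rho L$. Let $\hat H$ be the off-diagonal part of the Gram matrix of all $\bb_t'$ with $t\in I''$. By (F2), $\|\hat H\|\le L$. Let $\xx$ be $\Delta^{-1}\bar u_j$ extended by zero to $I''$. Since $\hat H$ has zero diagonal, $(\hat H\xx)_t$ is independent of the event $t\in T_1$. Consequently
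\[
\E\|H\Delta^{-1}\bar u_j\|^2=\E\sum_{t\in T_1}(\hat H\xx)_t^2
\le2\rho\,\E\|\hat H\xx\|^2\le4\rho^2L^3/\gamma^2 .
\]
By Cauchy--Schwarz, the third term has expectation $O(\rho^{3/2}L^2)=O(Q^{-23})$.

Summed over at most $Q$ pairs, the right side of Eq.~\eqref{eq:three} has expectation $O(Q^{-22})$. Since $\tau/Q=Q^{-21}$, Markov's inequality gives Eq.~\eqref{eq:graph} with probability $1-o(1)$.

Similarly $\E\sum_{i\in K}\|\bar u_i\|^2\le2Q^{-15}$, so with probability $1-o(1)$ all $\|\bar u_i\|\le Q^{-7}$. Then $\|\tilde\bb_i-\bb_i'\|^2=\bar u_i^{\top}(\Delta+H)^{-1}\bar u_i\le Q^{-14}/\gamma$. For $t\notin K$,
\[
|\ip{\tilde\bb_i}{\tilde\bb_t}|=|\ip{\tilde\bb_i}{\bb_t}|\le|u_i'(t)|+\|\tilde\bb_i-\bb_i'\|=O(Q^{-7}),
\]
which proves Eq.~\eqref{eq:isolated}.
\end{proof}

The next lemma confines low-energy points. Its bound does not depend on the amplitudes of the code.

\begin{lemma}\label{lem}
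Let $\B$ satisfy (S1). Let $\cc$ be supported in a set $S$ of size $s$ with $1\le s=o(k)$, and let $\|\yy-\B\cc\|\le1$. If $\Phi_{\yy}(\al)\le\Phi_{\yy}(\cc)+1$, then $\|\al-\cc\|_1=O(s)$. In particular, the minimum of $\Phi_{\yy}$ is attained.
\end{lemma}

\begin{proof}
Put $\hh=\al-\cc$ and $\mu=\max(1,\|\hh_S\|_1/s)$. Subadditivity of $\varphi$ gives $\frac14\|\B\hh\|^2+\varphi(\hh_{S^c})\le\varphi(\hh_S)+2$, and concavity gives $\varphi(\hh_S)\le s\varphi(\mu)$. Thus, for a constant $C_1$,
\[
\tfrac14\|\B\hh\|^2+\varphi(\hh)\le C_1s\varphi(\mu).
\]
So at most $C_1s$ entries of $\hh$ exceed $\mu$ in modulus. Since $\varphi(x)\ge x\varphi(\mu)/\mu$ on $[0,\mu]$, the other entries have total modulus at most $C_1s\mu$.

Let $\hh'$ keep the $k$ largest entries of $\hh$, and put $X=\|\hh'\|+\sqrt s$. Then $s\mu\le\sqrt sX$. Hence $\|\hh\|_1=O(\sqrt sX)$, and $\varphi(\mu)\le\mu\varphi(1)$ gives $\|\B\hh\|^2=O(\sqrt sX)$. Split $\hh$ into blocks of $k$ entries in order of decreasing modulus. Each block after the first has $\ell_2$ norm at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Therefore
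\begin{equation}\label{eq:block}
\sqrt\gamma\,\|\hh'\|\le\|\B\hh\|+\|\hh\|_1/\sqrt k .
\end{equation}
We get $X\le\sqrt s+O(s^{1/4}X^{1/2})+o(X)$. So $X=O(\sqrt s)$ and $\|\hh\|_1=O(s)$. The minimum is attained because $\Phi_{\yy}$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each screening rule enlarges a set, and the remaining operations are linear algebra, sampling and scalar root finding. So the running time is polynomial. Rounding is treated at the end.

Work on the event of Proposition~\ref{prop:embed}. By (F3), $h_i\in[\gamma,1]$. By (P1) and (P2), $g'$ increases continuously from below $-1/2$ to $0$. Thus $\zeta_i$ exists, and $\zeta\le\zeta_i=O(1)$. By (F3) again, Eq.~\eqref{eq:code} has a unique solution, with $\|\cc_K\|=O(\sqrt n)$. Since $T$ contains the support of $\cc^0$ and $Q\le Q_0$, the first assertion follows. Note also that $1/M=o(\kappa)$. Below, $a$ denotes positive constants depending only on $\gamma$ and $\varphi$.

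\emph{Step 1: the coefficients in $T$ are free.} Let $\tilde\B$ have columns $\tilde\bb_t$ for $t\notin T$, and define
\[
\Psi(\zz)=\tfrac12\|\tilde\B(\zz-\cc_K)\|^2+\varphi(\zz)\quad(\zz\in\mathbb{R}^{T^c}),
\qquad \Phi_0=\Psi(0)+\varphi(\cc_T).
\]
On $[R/2,\infty)$, the penalty is Lipschitz with constant $g(R/2)=O(M^{-2})$. Since $|c_t|\ge R$ on $T$, every $\al$ with $\|\al_T-\cc_T\|_1\le M$ satisfies $\varphi(\al_T)=\varphi(\cc_T)+O(1/M)$. For such $\al$,
\begin{equation}\label{eq:free}
\Phi_{\yy}(\al)=\Psi(\al_{T^c})+\varphi(\cc_T)
+\tfrac12\|(\mathrm{Id}-\Pi_T)\B(\al-\cc)\|^2+o(\kappa).
\end{equation}

\emph{Step 2: the energy on $K$.} If $\zz$ is supported on $K$, Eq.~\eqref{eq:code} gives
\[
\Psi(\zz)-\Psi(0)=\sum_{i\in K}f_i(z_i)+P(\zz),
\]
where
\[
f_i(t)=\tfrac12h_it^2-\vartheta_it+\varphi(|t|),\qquad
P(\zz)=-\kappa\sum_i\frac{z_i}{\zeta_i}+\sum_{i<j}\ip{\tilde\bb_i}{\tilde\bb_j}z_iz_j .
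\]
For $t>0$, the function $f_i(t)/t=h_it/2+g(t)-\vartheta_i$ has positive second derivative, has a double zero at $\zeta_i$, and grows linearly at infinity. For $t\le0$, we have $f_i(t)\ge h_it^2/2$. By compactness of the range of $h_i$,
\begin{equation}\label{eq:well}
f_i(0)=f_i(\zeta_i)=0,\qquad f_i(t)\ge a\operatorname{dist}(t,\{0,\zeta_i\})^2 .
\end{equation}
For $U\subseteq K$, let $\zz^U$ have entries $\zeta_i$ on $U$ and zero elsewhere. Let $e(U)$ count the edges inside $U$. By Eq.~\eqref{eq:graph},
\begin{equation}\label{eq:corner}
\Psi(\zz^U)-\Psi(0)=-\kappa|U|+\tau\sum_{\text{edges }\{i,j\}\subseteq U}\zeta_i\zeta_j+o(\kappa).
\end{equation}
Each edge contributes at least $\tau\zeta^2=2\kappa$.

\emph{Step 3: the upper bound.} Let $U$ be a maximum independent set. Take $\al_{T^c}=\zz^U$, and choose $\al_T$ by least squares, so that the third term of Eq.~\eqref{eq:free} vanishes. By (S1), $\|\al_T-\cc_T\|=O(\sqrt n)$, so $\|\al_T-\cc_T\|_1\le M$. Eqs.~\eqref{eq:free} and \eqref{eq:corner} give
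\begin{equation}\label{eq:upper}
\min\Phi_{\yy}\le\Phi_0-\kappa\,\iota(\G)+o(\kappa).
\end{equation}

\emph{Step 4: the lower bound.} Let $\Phi_{\yy}(\al)\le\min\Phi_{\yy}+\kappa/2$, and put $\zz=\al_{T^c}$. Lemma~\ref{lem} gives $\|\al-\cc\|_1=o(k)$, so Eq.~\eqref{eq:free} applies. Since $\Phi_{\yy}(\cc)=\Psi(\cc_K)+\varphi(\cc_T)$, it follows that $\Psi(\zz)\le\Psi(\cc_K)+1$. By (F3), Lemma~\ref{lem} also applies to $\tilde\B$, and it gives $\|\zz-\cc_K\|_1=O(n)$.

Write $\zz=\zz_K+\zz'$. The entries of $\zz'$ are $O(n)$, so concavity gives $\varphi(\zz')\ge a\|\zz'\|_1/n$. By Eq.~\eqref{eq:isolated},
\[
\Psi(\zz)-\Psi(\zz_K)\ge\varphi(\zz')+\ip{\tilde\B\zz'}{\tilde\B(\zz_K-\cc_K)}
\ge\big(a/n-O(nQ^{-6})\big)\|\zz'\|_1\ge0 .
\]
Now let $U=\{i\in K:z_i>\zeta_i/2\}$ and $\mathbf{e}=\zz_K-\zz^U$. By Eq.~\eqref{eq:graph}, the Hessian of $P$ has norm $O(\tau n)$, and its gradient at $\zz^U$ has norm $O(\tau n^{3/2})$. With Eq.~\eqref{eq:well}, this yields
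\[
\Psi(\zz_K)\ge\Psi(\zz^U)+\tfrac a2\|\mathbf{e}\|^2-O(\tau^2n^3).
\]
Here $\tau^2n^3=o(\kappa)$. Combining these bounds with Eqs.~\eqref{eq:free} and \eqref{eq:corner},
\begin{equation}\label{eq:lower}
\Phi_{\yy}(\al)\ge\Phi_0-\kappa\big(|U|-2e(U)\big)+\tfrac a2\|\mathbf{e}\|^2-o(\kappa).
\end{equation}
Deleting one endpoint of each edge inside $U$ shows that $|U|-e(U)\le\iota(\G)$. Hence the integer $|U|-2e(U)$ is at most $\iota(\G)$, with equality only for maximum independent sets. Eqs.~\eqref{eq:upper} and \eqref{eq:lower} now give the second assertion. They also force $U$ to be a maximum independent set and $\|\mathbf{e}\|^2=O(\kappa)=o(1)$, which is the third.

\emph{Rounding.} If $\B$ is not rational, run the construction on a rational matrix within $2^{-M}$ of it. Rounding the factors of a rank factorization of $\B_I$ preserves (S2). After a negligible rescaling, (S1) holds with $\gamma/2$, so we use $\gamma/2$ from the outset. Compute $\zeta_i$, $\cc$ and $\yy$ to polynomially many bits. For each of the objectives involved, Lemma~\ref{lem} confines the near-minimizers to $\|\al-\cc\|_1\le M$. On this set the objectives differ by $o(\kappa)$, and all the estimates above allow such an error.
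\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\varepsilon$ so small that $M^{-\eta}=o(\kappa)$ and $M^{1-\eta}\le M/L^2$. Deciding whether $\iota(\G)\ge r$ is NP-complete \cite{karp}. For a graph with $n$ vertices, the family contains an operator for which $M^{\varepsilon}\ge n^2$ and $M$ is polynomial in $n$. We hard-wire this operator, its set $I$ and its code $\cc^0$.

Run Alg.~\ref{alg} polynomially many times. By a Chernoff bound and a union bound over all graphs, the random bits can be fixed so that most runs succeed for every graph of the given size, as in \cite{adleman}.

(a) In a successful run, the energy of the returned point is $\Phi_0-\kappa(\iota(\G)+o(1))$. This determines $\iota(\G)$, and a majority vote gives polynomial-size circuits for an NP-complete problem.

(b) Replace each vertex by $b=\lfloor M^{\varepsilon/2}\rfloor$ mutually nonadjacent copies, and join copies of adjacent vertices. The new graph has at most $L$ vertices. Its maximum independent sets consist of all copies of the vertices in a maximum independent set of $\G$. Encode this graph and take $\eta'=\varepsilon/5$. By Theorem~\ref{thm:main}, thresholding the returned point at $\zeta/2$ recovers such a set with $O(M^{2\varepsilon/5})=o(b)$ errors. A majority vote among the copies of each vertex determines $\iota(\G)$.

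(c) To certify that $\iota(\G)<r$, give for a majority of the runs an accepted proposal, with its certificate, whose energy exceeds $\Phi_0-\kappa(r-\frac12)$. In a successful run, accepted proposals exist, and all have energy $\Phi_0-\kappa(\iota(\G)+o(1))$. So such a list exists if and only if $\iota(\G)<r$. This places a coNP-complete problem in $\mathrm{NP/poly}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
We use the following result of Rudelson and Vershynin \cite[Theorem 3.4]{rv}. Let $\mathbf{U}$ be a unitary $d\times d$ matrix with entries of modulus $d^{-1/2}$, and let $\Omega$ be a uniformly random set of $d'$ rows. There is an absolute constant $C_2$ such that
\[
d'\ge C_2\frac{r\log d}{\beta^2}\log\Big(\frac{r\log d}{\beta^2}\Big)\log^2r
\quad\Longrightarrow\quad
\E\max_{|S|\le r}\Big\|\mathrm{Id}-\frac d{d'}\mathbf{U}_{\Omega,S}^*\mathbf{U}_{\Omega,S}\Big\|\le\beta .
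\]
Take $d=\nu^2$ for point masks and $d=\nu$ for Cartesian masks. Put $d'=\lfloor\pi_*d/2\rfloor$, $r=\lfloor d/\log^5d\rfloor$ and $\beta=(\log d)^{-1/4}$. Since $\pi_\xi\ge\pi_*$, the mask can be coupled to contain $\Omega$ with probability $1-o(1)$. So, with probability $1-o(1)$, the sampled frequencies carry at least a fraction $\pi_*/4$ of the energy of every $r$-sparse vector.

A code with $k=\lfloor r/w^2\rfloor$ nonzero entries gives an image with at most $r$ nonzero pixels. This proves (S1) for point masks. For Cartesian masks, undo the unitary transform in the readout direction, and apply the one-dimensional bound to each image column.

By Chebyshev's inequality, with probability $1-o(1)$ the mask and its reflection together contain at most $(1-\pi_*/2)d$ frequencies. This number bounds the real rank of the sampled transform on $\mathbb{R}^d$. For point masks, (S2) follows with $I$ the set of all columns.

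For Cartesian masks, take a strip of $w'=\lceil8w/\pi_*\rceil$ consecutive image columns, and let $I$ index the atoms that meet it. The span of these atoms contains every image supported in the strip, and the atoms lie in a strip of width $w'+2w$. Hence $w'\nu\le M\le(w'+2w)\nu$. The corresponding columns of $\mathbf{PFA}$ span a space of dimension at most
\[
(w'+2w)(1-\pi_*/2)\nu\le(1-\pi_*/4)M .
\]
In both cases $k\ge M/\log^6M$ for large $\nu$.
\end{proof}

\end{document}
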